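\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Lip}{\mathrm{Lip}^1}
\newcommand{\mle}{\widehat{\theta}_n}

\title{Error structures and the sign of the score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}
Bouleau and Chorro attach to a regular statistical model an error structure whose squared field operator is the inverse of the Fisher information. They show that the image of this operator by a map, injective or not, is the asymptotic variance of the corresponding function of the maximum likelihood estimator. Their proof relies on the Ibragimov--Has'minskii theory of the likelihood ratio process. We prove the theorem, under weaker hypotheses, from one characteristic function and one use of Markov's inequality. No expansion of the log-likelihood is needed, and all moments converge. We also include short proofs of the stability of the construction under changes of variables and products.

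\medskip
\noindent\textbf{Mathematics subject classification (2020):} 31C25, 62B10, 62F12.

\medskip
\noindent\textbf{Keywords:} Error structure, Fisher information, maximum likelihood, differentiability in quadratic mean.

\section{Introduction}

\subsection{The error on a function of a parameter}

Suppose that an instrument measures an amplitude $\theta$ of unknown sign, and that the quantity of interest is the intensity $a=\theta^2$. If one reading carries the Fisher information $J(\theta)$, then $n$ readings should give $\theta$ with a variance close to $1/(nJ(\theta))$, and $a$ with a variance close to $4a/(nJ(\theta))$. The instrument need not be equally accurate at $\sqrt a$ and at $-\sqrt a$. To attach an accuracy to $a$ alone, one has to average over the two antecedents. For a general map $\psi$ and a parameter with law $\rho$, this suggests the quantity
\begin{equation}\label{eq:intro}
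\E_\rho\big[\,\psi'^2/J\mid \psi=a\,\big].
\end{equation}

Bouleau and Chorro \cite{BC} recognized in (\ref{eq:intro}) the squared field operator of an image Dirichlet form. They proved that it is the variance of the limit law of the rescaled estimation error, and also the limit of the rescaled quadratic risk (\cite{BC}, Propositions 4.3.5 and 4.3.6). We take these two statements together as the main theorem of their paper. It is Theorem \ref{th:main} below.

Their proof draws on the asymptotic theory of \cite{IH}. The theorem, however, is stated for a real parameter and a likelihood equation with a single root. In that setting, the estimator exceeds $t$ exactly when the score at $t$ is positive. Its distribution function is therefore read on a sum of independent variables, and we compute the limit of that sum directly.

\subsection{Error structures}

An \emph{error structure} \cite{B,BH} consists of a probability space $(W,\mathcal W,m)$, a dense subspace $\D$ of $L^2(m)$ containing $1$, and a nonnegative symmetric bilinear map $\Gamma:\D\times\D\to L^1(m)$. With the notation $\Gamma[F]=\Gamma[F,F]$, two properties are required.
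\begin{itemize}
\item[1)] If $U\in\D^k$ and $F$ is $C^1$ and Lipschitz on $\R^k$, then $F(U)\in\D$ and
$\Gamma[F(U)]=\sum_{i,j}\partial_iF(U)\,\partial_jF(U)\,\Gamma[U_i,U_j]$.
\item[2)] $\D$ is complete for the norm $\big(\int F^2\,dm+\frac12\int\Gamma[F]\,dm\big)^{1/2}$.
\end{itemize}

Section 2 recalls how a statistical model defines such a structure. Sections 3 and 5 treat injective changes of variables and products. The main theorem is proved in Section 4, whose proofs depend only on Section 2.1.

\section{Fisher information and the fundamental identification}

\subsection{Regular models}

Let $\Theta$ be an open subset of $\R^d$. Consider probabilities $P_\theta=f(\cdot,\theta)\,\mu$, $\theta\in\Theta$, on a $\sigma$-finite measure space $(E,\mathcal F,\mu)$, and put $g_\theta=\sqrt{f(\cdot,\theta)}$. As in \cite{BC}, the model is called \emph{regular} if
\begin{itemize}
\item[(a)] $f>0$, and $f(x,\cdot)$ is continuous for $\mu$-almost every $x$;
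\item[(b)] $\theta\mapsto g_\theta$ is of class $C^1$ from $\Theta$ into $L^2(\mu)$, with gradient $\phi_\theta$;
\item[(c)] $\theta\mapsto P_\theta$ is injective.
\end{itemize}
The Fisher information is $J(\theta)=4\int\phi_\theta\phi_\theta^{\top}d\mu$. It is assumed invertible throughout, again as in \cite{BC}. Differentiating $\int g_\theta^2\,d\mu=1$ gives
\begin{equation}\label{eq:orth}
\int\phi_\theta\,g_\theta\,d\mu=0 .
\end{equation}

\subsection{The structure attached to a model}

The parameter is viewed as a random variable $V$ with law $\rho$. Let $\Lip(\Theta)$ be the space of Lipschitz functions of class $C^1$ on $\Theta$. The fundamental identification of \cite{BC} is the formula
\begin{equation}\label{eq:FI}
\Gamma^V[F]=\nabla F^{\top}J^{-1}\,\nabla F,\qquad F\in\Lip(\Theta).
\end{equation}
We keep their standing assumption.

\medskip
\noindent\textbf{Hypothesis (E):} There is an error structure $S^V=(\Theta,\mathcal B(\Theta),\rho,\D^V,\Gamma^V)$ such that $\Lip(\Theta)$ is a dense subspace of $\D^V$ and (\ref{eq:FI}) holds.

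\medskip
\noindent\textbf{Remark A:} This structure is unique, because its domain is complete and $\Gamma^V$ is continuous from $\D^V\times\D^V$ into $L^1(\rho)$. To recognize an error structure on $(\Theta,\rho)$ as $S^V$, it is thus enough to check (\ref{eq:FI}) and the density of $\Lip(\Theta)$. This proves \textbf{(E)} at the same time.\hfill$\Box$

\section{Injective changes of variables}

\begin{definition}\label{def:image}
Let $\psi:\Theta\to\R^d$ be $C^1$ and Lipschitz, with open range. The image $\psi_*S^V$ is the error structure on $(\psi(\Theta),\psi_*\rho)$ with operator
$$\Gamma^V_\psi[F](a)=\E_\rho\big[\,\Gamma^V[F\circ\psi]\mid\psi=a\,\big].$$
Its domain is the closure of $\Lip(\psi(\Theta))$ in $\{F: F\circ\psi\in\D^V\}$, for the norm of $F\circ\psi$ in $\D^V$.
\end{definition}

The change of variables $\psi$ is \emph{regular} if it is moreover injective with $\det\psi'\neq0$ everywhere. It is then a $C^1$-diffeomorphism onto its range. We write $S^{\psi(V)}$ for the structure attached to the model $(P_{\psi^{-1}(a)})$ and the law $\psi_*\rho$.

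\begin{proposition}[\cite{BC}, Proposition 3.1.3]\label{prop:inj}
If $\psi$ is regular, the reparameterized model is regular and satisfies \textbf{(E)}, and $S^{\psi(V)}=\psi_*S^V$.
\end{proposition}

\noindent\textbf{Proof:} This is the chain rule, as in \cite{BC}. Conditions (a)--(c) are preserved by a diffeomorphism. Put $a=\psi(\theta)$ and $M=\psi'(\theta)$. The new Fisher information satisfies $J(\theta)=M^{\top}\widetilde J(a)M$, while $\nabla(F\circ\psi)(\theta)=M^{\top}\nabla F(a)$. Hence, for $F\in\Lip(\psi(\Theta))$,
$$\Gamma^V[F\circ\psi](\theta)=\nabla F(a)^{\top}\widetilde J(a)^{-1}\nabla F(a).$$
The right-hand side is a function of $a$, so it equals $\Gamma^V_\psi[F](a)$. The density of $\Lip(\psi(\Theta))$ is part of Definition \ref{def:image}, and Remark A applies.\hfill$\Box$

\section{Non-injective changes of variables}

\subsection{The estimation procedure}

In this section $\Theta$ is an open interval of $\R$ and $\psi$ is any element of $\Lip(\Theta)$. We denote its Lipschitz constant by $K$ and extend it by continuity to $\overline\Theta$. Under $\PP_\theta$, the observations $X_1,X_2,\dots$ are independent with law $P_\theta$.

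Let $\rho_a$ be the conditional law of $V$ given $\psi(V)=a$. For $\psi_*\rho$-almost every $a$ it is carried by the fibre $\{\psi=a\}$. For the remaining $a\in\psi(\Theta)$, let $\rho_a$ be any probability on that fibre. The law of the observations given $\psi(V)=a$, and the image operator, are
$$\PP^a=\int\PP_\theta\,\rho_a(d\theta),\qquad
\Gamma^V_\psi[Id](a)=\int\frac{\psi'(\theta)^2}{J(\theta)}\,\rho_a(d\theta).$$
We keep the last notation even when $\psi(\Theta)$ is not open. Finally, let $\ell_n(t)=\sum_{j=1}^n\log f(X_j,t)$.

\medskip
\noindent\textbf{Hypothesis (U):} The functions $f(x,\cdot)$ are differentiable on $\Theta$. For every $n$ and every sample there is a point $\mle\in\overline\Theta$ such that
\begin{equation}\label{eq:sign}
\operatorname{sign}\ell_n'(t)=\operatorname{sign}(\mle-t)\qquad\text{for all }t\in\Theta .
\end{equation}

Thus $\mle$ is the maximum likelihood estimator, and (\ref{eq:sign}) shows that it is measurable. We assume \textbf{(U)} throughout the section. The next hypothesis serves only for the moments.

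\medskip
\noindent\textbf{Hypothesis (C):} $\Theta$ is bounded, and the model extends to a regular model on an open set containing $\overline\Theta$, with $J>0$ on $\overline\Theta$.

\medskip
\noindent\textbf{Remarks B:} \textbf{i)} The standing assumption of \cite[Section 4.3]{BC} is that $\ell_n'$ has exactly one zero and that this zero is a maximum of the likelihood. It implies \textbf{(U)}. Indeed, by Darboux's theorem $\ell_n'$ keeps a constant sign on each side of the zero, and at a maximum these signs must be $+$ on the left and $-$ on the right.

\textbf{ii)} Proposition 4.3.5 of \cite{BC} also assumes that $\Theta$ is bounded, that $0<\inf J\le\sup J<\infty$, and that a separation condition holds for the Hellinger distance. We shall not use these conditions. Their Proposition 4.3.6 assumes a regular extension beyond $\overline\Theta$ on which the bounds on $J$ and a uniform separation condition hold. This implies \textbf{(C)}.\hfill$\Box$

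\subsection{Convergence of the estimator}

\begin{lemma}\label{lem:clt}
Under $\PP_\theta$, the variable $\sqrt n(\mle-\theta)$ converges in law to $\mathcal N(0,1/J(\theta))$.
\end{lemma}

\noindent\textbf{Proof:} Fix $u\in\R$. Write $J=J(\theta)$ and $t_n=\theta+u/\sqrt n$, which lies in $\Theta$ for large $n$. By (\ref{eq:sign}),
$$\{\sqrt n(\mle-\theta)\le u\}=\{\ell_n'(t_n)/\sqrt n\le0\}.$$
The law $\mathcal N(-uJ,J)$ gives to $(-\infty,0]$ the mass that $\mathcal N(0,1/J)$ gives to $(-\infty,u]$. So it suffices to show that $\ell_n'(t_n)/\sqrt n$ converges in law to $\mathcal N(-uJ,J)$.

A pointwise derivative and an $L^2$ derivative agree almost everywhere, so for each $t$ we have $\partial_t\log f(\cdot,t)=2\phi_t/g_t$ $\mu$-a.e. The characteristic function of $\ell_n'(t_n)/\sqrt n$ at $\lambda\in\R$ is therefore $\chi_n^{\,n}$, where
$$\chi_n=\int e^{iz_n}g_\theta^2\,d\mu,\qquad z_n=\frac{2\lambda\,\phi_{t_n}}{\sqrt n\,g_{t_n}}.$$
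By (b), the following limits hold in $L^2(\mu)$:
$$\alpha_n:=2\lambda\,\phi_{t_n}\longrightarrow2\lambda\,\phi_\theta,\qquad
\beta_n:=\sqrt n\,(g_\theta-g_{t_n})\longrightarrow-u\,\phi_\theta .$$
In particular $\alpha_n/g_\theta$ and $\beta_n/g_\theta$ are bounded in $L^2(P_\theta)$. It follows that $z_n=\alpha_n/(\sqrt n\,g_\theta-\beta_n)$ tends to $0$ in $P_\theta$-probability.

Now expand $n g_\theta^2=(\sqrt n\,g_{t_n}+\beta_n)^2$. Since $\sqrt n\,g_{t_n}z_n=\alpha_n$, and $\int z_n g_{t_n}^2d\mu=0$ by (\ref{eq:orth}), we obtain the exact identity
\begin{equation}\label{eq:key}
n(\chi_n-1)=\int\Big[\frac{e^{iz_n}-1-iz_n}{z_n^2}\,\alpha_n^2
+2\,\frac{e^{iz_n}-1}{z_n}\,\alpha_n\beta_n+(e^{iz_n}-1)\,\beta_n^2\Big]d\mu .
\end{equation}
The three coefficients are bounded continuous functions of $z_n$, once they are given the values $-\frac12$, $2i$ and $0$ at the origin. Up to an error tending to $0$, we may thus replace $\alpha_n^2$, $\alpha_n\beta_n$ and $\beta_n^2$ by their limits in $L^1(\mu)$, which are multiples of $\phi_\theta^2$. The measure $\phi_\theta^2\mu$ has mass $J/4$ and is absolutely continuous with respect to $P_\theta$, so bounded convergence gives
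$$n(\chi_n-1)\longrightarrow(-2\lambda^2-4i\lambda u)\,\frac J4 .$$
Hence $\chi_n^{\,n}\to\exp(-i\lambda uJ-\lambda^2J/2)$, and L\'evy's continuity theorem ends the proof.\hfill$\Box$

\begin{lemma}\label{lem:tail}
For every $\theta\in\Theta$, $\mle\to\theta$ $\PP_\theta$-almost surely. Under \textbf{(C)}, there is $c>0$ such that, for all $\theta\in\Theta$, $n\ge1$ and $y>0$,
$$\PP_\theta\big(\sqrt n\,|\mle-\theta|>y\big)\le2e^{-cy^2}.$$
\end{lemma}

\noindent\textbf{Proof:} Let $h>0$. If $|\mle-\theta|>h$, one of the two points $t=\theta\pm h$ lies strictly between $\theta$ and $\mle$. This point belongs to $\Theta$, and $\ell_n(t)\ge\ell_n(\theta)$ by (\ref{eq:sign}). For fixed $t\in\Theta$, Markov's inequality applied to $\prod_j(g_t/g_\theta)(X_j)$ gives
\begin{equation}\label{eq:markov}
\PP_\theta\big(\ell_n(t)\ge\ell_n(\theta)\big)\le\Big(\int g_tg_\theta\,d\mu\Big)^n
=\Big(1-\tfrac12\|g_t-g_\theta\|^2\Big)^n\le e^{-n\|g_t-g_\theta\|^2/2},
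\end{equation}
where the norm is that of $L^2(\mu)$. By (c) this is summable in $n$ for $t\ne\theta$, and the Borel--Cantelli lemma yields the first assertion.

Under \textbf{(C)}, the function
$$(\theta,t)\longmapsto\Big\|\int_0^1\phi_{\theta+v(t-\theta)}\,dv\Big\|$$
is continuous on the compact set $\overline\Theta\times\overline\Theta$. It equals $\|g_t-g_\theta\|/|t-\theta|>0$ off the diagonal and $\frac12\sqrt{J(\theta)}>0$ on it. Thus $\|g_t-g_\theta\|^2\ge2c(t-\theta)^2$ for some $c>0$. Insert this in (\ref{eq:markov}) and take $h=y/\sqrt n$.\hfill$\Box$

\subsection{The image operator as a limiting variance}

\begin{theorem}\label{th:main}
Let the model be regular and satisfy \textbf{(U)}. Let $a\in\psi(\Theta)$ and $T_n=\sqrt n\,(\psi(\mle)-a)$. Given $\psi(V)=a$, the following hold.
\begin{itemize}
\item[1)] $\psi(\mle)\to a$ almost surely, hence in probability.
\item[2)] $T_n$ converges in law to the symmetric distribution
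$$G_a=\int\mathcal N\Big(0,\frac{\psi'(\theta)^2}{J(\theta)}\Big)\,\rho_a(d\theta).$$
Its second moment is $\Gamma^V_\psi[Id](a)$, which is finite if $\inf J>0$.
\item[3)] Under \textbf{(C)}, every moment of $T_n$ converges to the corresponding moment of $G_a$. In particular,
$$\E\big[\,n(\psi(\mle)-a)^2\mid\psi(V)=a\,\big]\longrightarrow\Gamma^V_\psi[Id](a).$$
\end{itemize}
\end{theorem}

\noindent\textbf{Proof:} Let $\theta$ be a point of the fibre $\{\psi=a\}$. Each assertion comes from integrating a statement about $\PP_\theta$ against $\rho_a$.

1) By Lemma \ref{lem:tail}, the event $\{\psi(\mle)\to a\}$ has $\PP_\theta$-probability one. It therefore has $\PP^a$-probability one.

2) Since $\mle\to\theta$, we have $T_n=(\psi'(\theta)+o(1))\sqrt n(\mle-\theta)$ $\PP_\theta$-almost surely. By Lemma \ref{lem:clt} and Slutsky's lemma,
$$\E_\theta\big[e^{i\lambda T_n}\big]\longrightarrow\exp\Big(-\frac{\lambda^2\psi'(\theta)^2}{2J(\theta)}\Big).$$
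Bounded convergence allows us to integrate this limit. The second moment of $G_a$ is given by Tonelli's theorem.

3) We have $|T_n|\le K\sqrt n\,|\mle-\theta|$, and the constant of Lemma \ref{lem:tail} does not depend on $\theta$. Hence $\PP^a(|T_n|>Ky)\le2e^{-cy^2}$ for all $n$ and $y>0$. Every power of $T_n$ is then uniformly integrable under $\PP^a$, and 3) follows from 2).\hfill$\Box$

\medskip
\noindent\textbf{Remarks C:} \textbf{i)} With the convention $\mathcal N(0,0)=\delta_0$, the limit law is
$$G_a(dx)=\rho_a(\psi'=0)\,\delta_0(dx)+
\Big(\int_{\{\psi'\ne0\}}\sqrt{\frac{J}{2\pi\psi'^2}}\;e^{-x^2J/(2\psi'^2)}\,d\rho_a\Big)dx .$$
The second term is the density given in \cite{BC}. The atom has to be added when $\rho_a$ charges the critical points of $\psi$.

\textbf{ii)} It matters that \textbf{(U)} lets $\mle$ reach the boundary. Suppose that \textbf{(C)} holds and that $\widehat\theta_1(x)\in\Theta$ for all $x$. Let $b$ be the right endpoint of $\Theta$, and choose $t_k\uparrow b$ with $\phi_{t_k}\to\phi_b$ a.e. By (\ref{eq:sign}), for almost every $x$ we have $\phi_{t_k}(x)<0$ for large $k$, so $\phi_b\le0$. Then (\ref{eq:orth}) forces $\phi_b=0$, which contradicts $J(b)>0$. The hypotheses of \cite[Proposition 4.3.6]{BC} therefore cannot be met if the root is always required to lie in $\Theta$.

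Our hypotheses do not have this defect. Under \textbf{(C)}, condition \textbf{(U)} holds whenever each $\log f(x,\cdot)$ is differentiable and strictly concave. For example, in the model $\mathcal N(\theta,1)$ with $\Theta=(-1,1)$, the estimator $\mle$ is the point of $[-1,1]$ nearest to the sample mean.\hfill$\Box$

\subsection{Comments on earlier proofs}

The proof in \cite{BC} quotes four results from \cite{IH}: a large deviation bound obtained from the supremum of the likelihood ratio, the verification of its hypotheses for regular models, local asymptotic normality, and a limit theorem based on the functional convergence of that ratio. For the quadratic risk it also needs the last result uniformly in $\theta$. Lemmas \ref{lem:clt} and \ref{lem:tail} replace all of this, and only the tail bound has to be uniform.

Shorter routes to the asymptotics of $\mle$ are known under other assumptions. For concave log-likelihoods, Hjort and Pollard \cite{HP} obtain convergence in law from a quadratic expansion of $\ell_n$, a lemma making it locally uniform, and a lemma on the nearness of maximizers. See also \cite[Theorem 2.1]{CSH}, where concavity is combined with differentiability in quadratic mean. None of these three steps occurs above. Barnes and Dytso \cite{BD} have recently proved sub-Gaussian tails and convergence of moments without unimodality. They use a covering argument and a Taylor expansion, and they assume a twice differentiable log-likelihood with sub-Gaussian and sub-exponential envelopes, which a regular model need not have.

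Several of our ingredients are borrowed.
\begin{itemize}
\item Reading the law of an estimator on the sign of an estimating function is the classical method for monotone estimating equations; see Huber \cite{H}. The use of $L^2$ derivatives of root densities in this problem goes back to Le Cam \cite{LC}.
\item The argument leading to (\ref{eq:markov}) appears, for concave log-likelihoods, in Pinelis \cite[Section 6.1]{P}. The quadratic lower bound on the squared Hellinger distance is also standard; see \cite{Bo} and \cite[Remark 6.1]{P}.
\item The limit law of the score at $\theta+u/\sqrt n$ is known from the theory of local asymptotic normality and contiguity; see \cite[Section 2.1]{BKRW}.
\end{itemize}
The simplification lies in obtaining this last limit from the single identity (\ref{eq:key}), and in observing that the uniqueness assumption of \cite{BC} makes these tools sufficient.

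\section{Products}

For $i=1,2$, take a regular model on $\Theta_i$ and a law $\rho_i$ satisfying \textbf{(E)}. Let $S^{V_i}$ be the associated structure, with domain $\D_i$ and operator $\Gamma_i$. We write $S^{(V_1,V_2)}$ for the structure attached to the product of the two models and to $\rho_1\otimes\rho_2$.

\begin{definition}[\cite{BH}]
The product $S^{V_1}\otimes S^{V_2}$ is the error structure on $(\Theta_1\times\Theta_2,\rho_1\otimes\rho_2)$ with operator
$$\Gamma[F](x,y)=\Gamma_1[F(\cdot,y)](x)+\Gamma_2[F(x,\cdot)](y).$$
Its domain $\D$ consists of the $F\in L^2(\rho_1\otimes\rho_2)$ such that almost all sections of $F$ belong to $\D_1$ and $\D_2$ respectively, and $\Gamma[F]$ is integrable.
\end{definition}

\begin{proposition}[\cite{BC}, Proposition 5.0.9]
The product model is regular and satisfies \textbf{(E)}. Moreover:
\begin{itemize}
\item[1)] $S^{(V_1,V_2)}=S^{V_1}\otimes S^{V_2}$;
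\item[2)] if $\psi_1$ and $\psi_2$ are regular changes of variables, then
$$(\psi_1,\psi_2)_*S^{(V_1,V_2)}=(\psi_1)_*S^{V_1}\otimes(\psi_2)_*S^{V_2}.$$
\end{itemize}
\end{proposition}

\noindent\textbf{Proof:} 1) The root density of the product model is the tensor product of the two root densities, so (a)--(c) hold. By (\ref{eq:orth}), the information matrix is block diagonal with blocks $J_1$ and $J_2$. The coordinates on $\Theta_i$ belong to $\D_i$, so $|\theta_i|^2$ and $\operatorname{tr}J_i^{-1}$ are $\rho_i$-integrable. Hence $\Lip(\Theta_1\times\Theta_2)\subset\D$, and $\Gamma$ satisfies (\ref{eq:FI}). By Remark A, it remains to show that the closure $\D_0$ of $\Lip(\Theta_1\times\Theta_2)$ is all of $\D$.

Let $\langle\cdot,\cdot\rangle_i$ and $\|\cdot\|_i$ be the scalar product and norm of $\D_i$, and let $(\cdot,\cdot)$ denote $L^2$ scalar products. We give $\D$ the equivalent scalar product
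$$\langle F,G\rangle=\int\langle F(\cdot,y),G(\cdot,y)\rangle_1\,\rho_2(dy)
+\int\langle F(x,\cdot),G(x,\cdot)\rangle_2\,\rho_1(dx).$$
The space $\D_0$ contains $u\otimes v$ when $u$ and $v$ are bounded, $C^1$ and Lipschitz. Such functions are dense in $\D_i$, since $k\sin(u/k)\to u$ in $\D_i$ for $u\in\Lip(\Theta_i)$, by dominated convergence. As $\langle u\otimes v,u\otimes v\rangle\le2\|u\|_1^2\|v\|_2^2$, it follows that $u\otimes v\in\D_0$ for all $u\in\D_1$ and $v\in\D_2$.

Riesz's theorem gives a bounded operator $R_i:L^2(\rho_i)\to\D_i$ such that $\langle w,R_iu\rangle_i=(w,u)$ for all $w\in\D_i$. It is injective because $\D_i$ is dense in $L^2(\rho_i)$. The operator $R=I\otimes R_2+R_1\otimes I$ is bounded on $L^2(\rho_1\otimes\rho_2)$. If $F\in\D$ is orthogonal to $\D_0$, then for all $u\in L^2(\rho_1)$ and $v\in L^2(\rho_2)$,
$$0=\langle F,R_1u\otimes R_2v\rangle=(F,u\otimes R_2v)+(F,R_1u\otimes v)=(F,R(u\otimes v)).$$
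Tensors span a dense subspace of $L^2(\rho_1\otimes\rho_2)$, so
$$0=(F,RF)=\int\|R_2F(x,\cdot)\|_2^2\,\rho_1(dx)+\int\|R_1F(\cdot,y)\|_1^2\,\rho_2(dy).$$
The injectivity of $R_1$ gives $F=0$. Thus $\D_0=\D$.

2) By Proposition \ref{prop:inj} and 1), both sides equal $S^{(\psi_1(V_1),\psi_2(V_2))}$.\hfill$\Box$

\medskip
\noindent\textbf{Remark D:} The density of tensors in $\D$ is a classical fact, which \cite{BC} quotes from \cite{BH}. We have included a proof for completeness. It is the usual orthogonality test for a core, carried out with the resolvents $R_i$.\hfill$\Box$

\section{Conclusion}

Under the hypotheses of \cite{BC}, the statistical meaning of $\Gamma^V_\psi$ follows from looking at the likelihood at fixed points. The score at one point gives the limit law of the estimator, and the likelihood ratio between two points bounds its tails. Both facts pass to the fibres of $\psi$ by integration.

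The argument uses in an essential way that the parameter is real and the likelihood unimodal, which is the setting in which Bouleau and Chorro state their theorem. It does not cover likelihoods with several local maxima, nor the extension to vector parameters that they mention in passing. For those cases the general theory of \cite{IH} remains the reference.

\end{document}
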